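# A short proof of the information matrix approximation for exponential family finite mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract** When $m$ observations share one unobserved component of an exponential family finite mixture, the Fisher information matrix (FIM) is close to the block-diagonal complete data FIM. Raim, Neerchal and Morel (Ann Inst Stat Math 69:333–364, 2017) proved that the difference vanishes exponentially in $m$. This note derives their theorem from one algebraic identity and one pointwise inequality. No tail probabilities or moments beyond the second are needed. The argument gives an explicit exponent, the smallest Chernoff information between two components, and a matching lower bound shows that no larger exponent is possible. The same method treats the inverse matrices and mixtures outside exponential families.

**Keywords** Fisher information · Missing information · Clustered sampling · Chernoff information

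## 1 Introduction

The Fisher information matrix (FIM) of a finite mixture rarely has a closed form. If the subpopulation labels were observed, it would be block-diagonal and explicit. This note concerns the error made by using this complete data FIM in place of the true one.

The approximation goes back to Blischke (1962, 1964) for binomial mixtures. It was studied for multinomial mixtures by Morel and Nagaraj (1993) and Raim et al. (2014). Raim, Neerchal and Morel (2017), abbreviated RNM below, justified it for all full rank exponential families, with a cluster of $m$ observations drawn from a single unknown subpopulation. Their main result, Theorem 2 of that paper, says that the error decays exponentially in $m$.

The proof in RNM treats the blocks of the error separately. It establishes tail bounds for linear functions of the sufficient statistic, cuts the sample space by hyperplanes to control expected posterior probabilities, and combines the outcome with a fourth moment estimate through the Cauchy–Schwarz inequality. The last step halves the exponent, which involves two unspecified constants. We know of no other proof in this generality.

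The proof given here removes all of these steps. The error matrix is a sum over pairs of components. The weight of each pair is at most a geometric mean of the two densities, and that mean is an exponentially small multiple of a third density in the same family. It then remains only to read off a mean and a variance. The resulting bound implies that of RNM and does not lose the factor of two.

The ingredients are classical. The identity is the missing information principle (Orchard and Woodbury 1972; Louis 1982), with the posterior covariance of the component scores written as a sum over pairs; Setoudehtazang and McLachlan (2026) give a recent statement of the covariance form. The inequality is the one behind the Chernoff (1952) bound on testing errors, whose exponential family form is described by Nielsen (2011).

The overlap of components has also been used for related purposes. Hill (1963) used it to express the information about a mixing proportion. Ma et al. (2000) and Ma and Xu (2005) used it to bound the convergence rate of the EM algorithm. Kolchinsky and Tracey (2017) bounded the entropy of a mixture by pairwise Chernoff divergences. The closest recent work is that of Cortés Oyarce and Petrache (2026), who use overlap integrals to show that the missing information of a Gaussian mixture, with all its derivatives, is exponentially small in the squared separation of the means. What the present note adds is the observation that the two classical facts alone give the general theorem of RNM, with its best exponent.

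Section 2 sets up the model, and Sect. 3 contains the whole proof of the main theorem. Section 4 compares the error with the misclassification probability and shows that the exponent is optimal. Examples are in Sect. 5, conclusions in Sect. 6, and the proofs of two supplementary results in the Appendix.

## 2 Problem formulation

We use the setting of RNM. Let

$$\exp\{h(\mathbf x)+\boldsymbol\eta^{\mathrm T}\mathbf u(\mathbf x)-\psi(\boldsymbol\eta)\},\qquad \boldsymbol\eta\in\Xi,$$

be a full rank exponential family, with $\Xi\subseteq\mathbb R^k$ open and convex. For $m$ independent observations from one member, the statistic $\mathbf T=\sum_{n=1}^m\mathbf u(\mathbf X_n)$ has density

$$f(\mathbf t\mid\boldsymbol\eta)=\exp\{\boldsymbol\eta^{\mathrm T}\mathbf t-m\psi(\boldsymbol\eta)\}$$

with respect to a measure $\nu$ which depends on $m$ but not on $\boldsymbol\eta$. We use only the textbook facts (Lehmann and Casella 1998, Sect. 1.5) that $\psi$ is smooth, that its Hessian $\psi''$ is positive definite, and that

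$$E_{\boldsymbol\eta}(\mathbf T)=m\psi'(\boldsymbol\eta),\qquad \operatorname{Var}_{\boldsymbol\eta}(\mathbf T)=m\psi''(\boldsymbol\eta).\tag{1}$$

Fix distinct $\boldsymbol\eta_1,\dots,\boldsymbol\eta_s\in\Xi$, where $s\ge2$, and positive proportions $\pi_1,\dots,\pi_s$ summing to one. A label $Z$ equals $\ell$ with probability $\pi_\ell$, and then the whole cluster is drawn with parameter $\boldsymbol\eta_\ell$. The model parameter is $\boldsymbol\theta=(\boldsymbol\eta_1,\dots,\boldsymbol\eta_s,\pi_1,\dots,\pi_{s-1})$. Suppressing the argument $\mathbf t$, write

$$f_\ell=f(\cdot\mid\boldsymbol\eta_\ell),\qquad p_\ell=\pi_\ell f_\ell,\qquad p=\sum_{\ell=1}^s p_\ell,\qquad \mathbf S_\ell=\frac{\partial}{\partial\boldsymbol\theta}\log p_\ell .$$

The vector $\mathbf S_\ell$ equals $\mathbf t-m\psi'(\boldsymbol\eta_\ell)$ in the positions of $\boldsymbol\eta_\ell$, and is zero in the positions of the other natural parameters. In the positions of the proportions it equals the constant vector

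$$\mathbf v_\ell=\mathbf e_\ell/\pi_\ell\quad(\ell<s),\qquad \mathbf v_s=-\mathbf 1/\pi_s,$$

where $\mathbf e_\ell$ is a coordinate vector and $\mathbf 1$ is the vector of ones in $\mathbb R^{s-1}$.

The score of $(\mathbf T,Z)$ is $\mathbf S_Z$, and the score of $\mathbf T$ is $\sum_\ell p_\ell\mathbf S_\ell/p$. The complete data FIM and the true FIM are therefore

$$\widetilde{\mathcal I}_m=\int\sum_\ell p_\ell\,\mathbf S_\ell\mathbf S_\ell^{\mathrm T}\,d\nu,\qquad 
\mathcal I_m=\int\frac1p\Big(\sum_\ell p_\ell\mathbf S_\ell\Big)\Big(\sum_\ell p_\ell\mathbf S_\ell\Big)^{\mathrm T}d\nu.\tag{2}$$

By (1), the first is

$$\widetilde{\mathcal I}_m=\operatorname{Blockdiag}\big(m\pi_1\psi''(\boldsymbol\eta_1),\dots,m\pi_s\psi''(\boldsymbol\eta_s),\mathbf F_\pi\big),\tag{3}$$

with $\mathbf F_\pi=\operatorname{Diag}(\pi_1^{-1},\dots,\pi_{s-1}^{-1})+\pi_s^{-1}\mathbf 1\mathbf 1^{\mathrm T}$. The error to be bounded is $\mathbf D_m=\widetilde{\mathcal I}_m-\mathcal I_m$.

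To define the exponent, for $i<j$ and $0\le\alpha\le1$ let

$$b_{ij}(\alpha)=(1-\alpha)\psi(\boldsymbol\eta_i)+\alpha\psi(\boldsymbol\eta_j)-\psi\big((1-\alpha)\boldsymbol\eta_i+\alpha\boldsymbol\eta_j\big).$$

This function is strictly concave and vanishes at both endpoints, so it has a positive maximum at some $\alpha_{ij}\in(0,1)$. Put

$$\boldsymbol\eta_{ij}=(1-\alpha_{ij})\boldsymbol\eta_i+\alpha_{ij}\boldsymbol\eta_j\in\Xi,\qquad C_{ij}=b_{ij}(\alpha_{ij}),\qquad C=\min_{i<j}C_{ij}>0.$$

The number $C_{ij}$ is the Chernoff information between subpopulations $i$ and $j$. None of these quantities depends on $m$. Order symbols refer to $m\to\infty$ with $\boldsymbol\theta$ fixed, and $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix.

## 3 Convergence of the approximation

We first write the error as a sum over pairs of subpopulations.

**Lemma 1** *The matrix $\mathbf D_m$ is positive semidefinite, and*

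$$\mathbf D_m=\sum_{i<j}\int\frac{p_ip_j}{p}\,(\mathbf S_i-\mathbf S_j)(\mathbf S_i-\mathbf S_j)^{\mathrm T}\,d\nu.\tag{4}$$

*Proof* Expanding, and then combining the terms $(i,j)$ and $(j,i)$, gives Lagrange's identity

$$\begin{aligned}
p\sum_i p_i\mathbf S_i\mathbf S_i^{\mathrm T}-\Big(\sum_i p_i\mathbf S_i\Big)\Big(\sum_j p_j\mathbf S_j\Big)^{\mathrm T}
&=\sum_{i,j}p_ip_j\,\mathbf S_i(\mathbf S_i-\mathbf S_j)^{\mathrm T}\\
&=\sum_{i<j}p_ip_j(\mathbf S_i-\mathbf S_j)(\mathbf S_i-\mathbf S_j)^{\mathrm T}.
\end{aligned}$$

Divide by $p$, integrate, and use (2). All integrals are finite, since the identity splits the integrand of the finite matrix $\widetilde{\mathcal I}_m$ into positive semidefinite parts. □

**Theorem 1** *The diagonal entries of $\mathbf D_m$ are*

(a) *$O(m^2e^{-mC})$ in the positions of $\boldsymbol\eta_1,\dots,\boldsymbol\eta_s$;*

(b) *$O(e^{-mC})$ in the positions of $\pi_1,\dots,\pi_{s-1}$.*

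*Consequently $\|\widetilde{\mathcal I}_m-\mathcal I_m\|=O(m^2e^{-mC})$.*

*Proof* Let $i<j$. Since $p\ge\max(p_i,p_j)$ and $p_\ell\le f_\ell$,

$$\frac{p_ip_j}{p}\le\min(f_i,f_j)\le f_i^{\,1-\alpha_{ij}}f_j^{\,\alpha_{ij}}=e^{-mC_{ij}}f(\cdot\mid\boldsymbol\eta_{ij}),\tag{5}$$

where the equality follows by adding exponents. Write $S_{\ell r}$ for the $r$th entry of $\mathbf S_\ell$. Substituting (5) into (4) gives

$$(\mathbf D_m)_{rr}\le\sum_{i<j}e^{-mC_{ij}}\,E_{\boldsymbol\eta_{ij}}\big[(S_{ir}-S_{jr})^2\big].\tag{6}$$

If $r$ is the position of a proportion, then $S_{ir}-S_{jr}$ is a constant free of $m$. This proves (b).

If $r$ is the position of the $a$th coordinate of $\boldsymbol\eta_\ell$, then $S_{ir}-S_{jr}$ is either $0$ or $\pm[T_a-m\psi'_a(\boldsymbol\eta_\ell)]$. By (1), the second moment of the latter under $\boldsymbol\eta_{ij}$ is

$$m\,\psi''_{aa}(\boldsymbol\eta_{ij})+m^2\big[\psi'_a(\boldsymbol\eta_{ij})-\psi'_a(\boldsymbol\eta_\ell)\big]^2.\tag{7}$$

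This proves (a). Finally, the norm of a positive semidefinite matrix is at most its trace. □

The bounds (6) and (7) are explicit and hold for every $m\ge1$. RNM state their rates in terms of

$$c^{**}=\min_{i\ne j}\big\{\psi(\boldsymbol\eta_j)-\psi(\boldsymbol\eta_i)-\psi'(\boldsymbol\eta_i)^{\mathrm T}(\boldsymbol\eta_j-\boldsymbol\eta_i)\big\},$$

which is positive by strict convexity of $\psi$.

**Corollary 1** (RNM, Theorem 2) *For some $\kappa>0$ and $\zeta>0$ with $\kappa c^{**}>\zeta$, the diagonal entries of $\mathbf D_m$ are $O(m^2e^{-\frac m2(\kappa c^{**}-\zeta)})$ in the positions of the natural parameters, and $O(e^{-m(\kappa c^{**}-\zeta)})$ in the positions of the proportions.*

*Proof* Take $\kappa=2C/c^{**}$ and $\zeta=C$, so that $\kappa c^{**}-\zeta=C$, and apply Theorem 1. □

Nothing is lost by this choice of constants. Section 4 shows that every pair $(\kappa,\zeta)$ for which Corollary 1 holds has $\kappa c^{**}-\zeta\le C$.

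*Remark 1* Theorem 1 of RNM says that $\mathbf D_m\to\mathbf 0$ exactly when the variables $(1-p_\ell/p)[T_a-m\psi'_a(\boldsymbol\eta_\ell)]^2$, with $\mathbf T\sim f_\ell$, are uniformly integrable in $m$ for each $\ell$ and $a$. By (4), such a variable has mean $(\mathbf D_m)_{rr}/\pi_\ell$ for the corresponding position $r$. It is nonnegative, so it tends to zero in $L^1$ and is uniformly integrable. Both sides of that equivalence therefore always hold.

Theorem 3 of RNM states that the difference of the inverses tends to zero when they exist. The following version, proved in the Appendix, gives a rate with no polynomial factor.

**Theorem 2** *The matrix $\mathcal I_m$ is nonsingular for all large $m$, and $\|\mathcal I_m^{-1}-\widetilde{\mathcal I}_m^{-1}\|=O(e^{-mC})$.*

## 4 Relationship to classification and sharpness of the exponent

The best rule for guessing $Z$ from $\mathbf T$ selects a label which maximizes $p_\ell$. Its error probability is

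$$P_m=\int\big(p-\max_\ell p_\ell\big)\,d\nu .$$

RNM show that $P_m$ obeys an upper bound of the same form as the approximation error. Lemma 1 gives a comparison in both directions. Let $\tau_m$ be the trace of the block of $\mathbf D_m$ belonging to the proportions, and let $V=\max_{i<j}\|\mathbf v_i-\mathbf v_j\|^2$. The pointwise estimate in the next proof is familiar from the nearest neighbor bounds of Cover and Hart (1967).

**Proposition 1** *For every $m$, $P_m\le\tau_m\le VP_m$.*

*Proof* By (4),

$$\tau_m=\sum_{i<j}\|\mathbf v_i-\mathbf v_j\|^2\int\frac{p_ip_j}{p}\,d\nu.$$

Each coefficient $\|\mathbf v_i-\mathbf v_j\|^2$ lies in $[2,V]$: it equals $\pi_i^{-2}+\pi_j^{-2}$ if $j<s$, and is at least $(\pi_i^{-1}+\pi_s^{-1})^2$ if $j=s$.

Put $M=\max_\ell p_\ell$. From $2\sum_{i<j}p_ip_j=p^2-\sum_\ell p_\ell^2$ and $M^2\le\sum_\ell p_\ell^2\le Mp$ we obtain

$$\frac{p-M}{2}\le\sum_{i<j}\frac{p_ip_j}{p}\le\frac{p^2-M^2}{2p}\le p-M.$$

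Integration completes the proof. □

It is known that $P_m$ has exponent $C$ (Chernoff 1952; Leang and Johnson 1997). To keep the note self-contained, we include the standard change of measure argument for the lower bound.

**Theorem 3** *There is a constant $\sigma$, free of $m$, such that*

$$\tau_m\ge P_m\ge\big(\min_\ell\pi_\ell\big)\,e^{-mC-\sigma\sqrt m}\qquad\text{for all } m.$$

*Hence $m^{-1}\log\tau_m$ and $m^{-1}\log\|\mathbf D_m\|$ both converge to $-C$.*

*Proof* Choose $i<j$ with $C_{ij}=C$, and let

$$L=\log(f_j/f_i)=(\boldsymbol\eta_j-\boldsymbol\eta_i)^{\mathrm T}\mathbf t-m[\psi(\boldsymbol\eta_j)-\psi(\boldsymbol\eta_i)].$$

By (1), under $\boldsymbol\eta_{ij}$ the variable $L$ has mean $-mb_{ij}'(\alpha_{ij})=0$ and variance $m\sigma^2$, where

$$\sigma=\big\{(\boldsymbol\eta_j-\boldsymbol\eta_i)^{\mathrm T}\psi''(\boldsymbol\eta_{ij})(\boldsymbol\eta_j-\boldsymbol\eta_i)\big\}^{1/2}.$$

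Thus $E_{\boldsymbol\eta_{ij}}|L|\le\sigma\sqrt m$. Removing a largest term from the sum $p$ leaves at least one of $p_i$ and $p_j$, so $p-\max_\ell p_\ell\ge(\min_\ell\pi_\ell)\min(f_i,f_j)$. The equality in (5) gives

$$\min(f_i,f_j)=e^{-|L|}\max(f_i,f_j)\ge e^{-|L|}e^{-mC}f(\cdot\mid\boldsymbol\eta_{ij}).$$

Integrate, and use Jensen's inequality in the form $E_{\boldsymbol\eta_{ij}}e^{-|L|}\ge e^{-\sigma\sqrt m}$. With Proposition 1 this proves the lower bound. The limits follow from Theorem 1 and $\tau_m\le(s-1)\|\mathbf D_m\|$. □

Corollary 1 requires $\tau_m=O(e^{-m(\kappa c^{**}-\zeta)})$, which by Theorem 3 forces $\kappa c^{**}-\zeta\le C$. So Theorem 1 is at least as strong as the theorem of RNM for any admissible constants, and its exponent in part (a) is at least twice theirs.

## 5 Examples

We revisit three of the models considered by RNM.

*Example 1* (Multinomial mixture) Suppose a trial in subpopulation $\ell$ has positive cell probabilities $q_{\ell1},\dots,q_{\ell,k+1}$. Then

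$$e^{-C_{ij}}=\min_{0\le\alpha\le1}\sum_{a=1}^{k+1}q_{ia}^{1-\alpha}q_{ja}^{\alpha}.$$

Theorems 1 and 3 thus give the exact exponent for the approximation of Blischke and of Morel and Nagaraj as the number of trials grows.

*Example 2* (Normal mixture) For subpopulations $\mathrm N(\boldsymbol\mu_\ell,\boldsymbol\Sigma)$ with known $\boldsymbol\Sigma$, we have $\boldsymbol\eta_\ell=\boldsymbol\Sigma^{-1}\boldsymbol\mu_\ell$ and $\psi(\boldsymbol\eta)=\boldsymbol\eta^{\mathrm T}\boldsymbol\Sigma\boldsymbol\eta/2$. Hence $\alpha_{ij}=1/2$ and

$$C_{ij}=\tfrac18(\boldsymbol\mu_i-\boldsymbol\mu_j)^{\mathrm T}\boldsymbol\Sigma^{-1}(\boldsymbol\mu_i-\boldsymbol\mu_j).$$

The three scenarios in Example 2 of RNM have $C=2$, $1/2$ and $1/32$. In the third, the envelope $m^2e^{-mC}$ increases until $m=64$. This is consistent with the long initial growth of the error which they computed.

*Example 3* (Weibull mixture) Weibull densities with unknown shape do not form an exponential family. In their Example 7, RNM observed convergence numerically for this case but did not prove it. For shape $\beta$ and scale $\lambda$, the variable $Y=(X/\lambda)^\beta$ is standard exponential, and the scores for $\beta$ and $\lambda$ are

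$$\beta^{-1}\{1+(1-Y)\log Y\}\qquad\text{and}\qquad(\beta/\lambda)(Y-1).$$

Both have moments of all orders. Proposition 2 in the Appendix therefore gives exponential convergence for any finite mixture of distinct Weibull distributions, whether the scales are known or not.

## 6 Conclusions

The convergence theorem of Raim, Neerchal and Morel follows from the identity (4) and the inequality (5). The exponent obtained in this way is the best possible, and it is also the exponent of the optimal misclassification probability. With a fourth moment condition on the scores, the argument covers finite mixtures outside exponential families, which is one of the extensions that those authors proposed. We do not claim that the factor $m^2$ is optimal, and continuous mixing distributions are not treated here.

## 7 Appendix: additional results

*Proof (Theorem 2)* Let $\varepsilon>0$ be the smallest eigenvalue of $\widetilde{\mathcal I}_1$. By (3), all eigenvalues of $\widetilde{\mathcal I}_m$ are at least $\varepsilon$. For large $m$, Theorem 1 gives $\|\mathbf D_m\|\le\varepsilon/2$, so $\mathcal I_m$ is nonsingular and $\|\mathcal I_m^{-1}\|\le2/\varepsilon$.

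The difference of the inverses equals both $\widetilde{\mathcal I}_m^{-1}\mathbf D_m\mathcal I_m^{-1}$ and $\mathcal I_m^{-1}\mathbf D_m\widetilde{\mathcal I}_m^{-1}$. Using the second form to replace $\mathcal I_m^{-1}$ in the first gives

$$\mathcal I_m^{-1}-\widetilde{\mathcal I}_m^{-1}
=\widetilde{\mathcal I}_m^{-1}\mathbf D_m\widetilde{\mathcal I}_m^{-1}
+\widetilde{\mathcal I}_m^{-1}\mathbf D_m\mathcal I_m^{-1}\mathbf D_m\widetilde{\mathcal I}_m^{-1}.$$

The last term has norm $O(m^4e^{-2mC})$, which is $O(e^{-mC})$.

Let $\mathbf N$ be the diagonal matrix with $1/m$ in the positions of the natural parameters and $1$ in those of the proportions. By (3), the first term equals $\widetilde{\mathcal I}_1^{-1}(\mathbf N\mathbf D_m\mathbf N)\widetilde{\mathcal I}_1^{-1}$. The matrix $\mathbf N\mathbf D_m\mathbf N$ is positive semidefinite, and its trace is $O(e^{-mC})$ by Theorem 1. □

For the extension beyond exponential families, let subpopulation $\ell$ have density $g_\ell=g_\ell(\cdot\mid\boldsymbol\phi_\ell)$ with respect to a $\sigma$-finite measure $\xi$. Assume that these densities are positive on a common sample space and differentiable in their parameters, with scores $\mathbf w_\ell=\partial\log g_\ell/\partial\boldsymbol\phi_\ell$. The parameter is now $(\boldsymbol\phi_1,\dots,\boldsymbol\phi_s,\pi_1,\dots,\pi_{s-1})$. The two FIMs of the cluster are given by (2), with $f_\ell=\prod_{n=1}^m g_\ell(\mathbf x_n)$ and $\nu=\xi^{\otimes m}$. Let

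$$\rho_{ij}=\int\sqrt{g_ig_j}\,d\xi,\qquad\rho=\max_{i<j}\rho_{ij}$$

denote the Bhattacharyya coefficients and their maximum.

**Proposition 2** *Suppose that $g_1,\dots,g_s$ define distinct distributions and that $K_\ell=\int\|\mathbf w_\ell\|^4g_\ell\,d\xi<\infty$ for each $\ell$. Then $0<\rho<1$. The diagonal entries of $\mathbf D_m$ are $O(m^2\rho^m)$ in the positions of the $\boldsymbol\phi_\ell$ and $O(\rho^m)$ in the positions of the proportions. In particular, $\|\mathbf D_m\|=O(m^2\rho^m)$.*

*Proof* Positivity of the densities gives $\rho_{ij}>0$. Distinctness gives $2-2\rho_{ij}=\int(\sqrt{g_i}-\sqrt{g_j})^2d\xi>0$.

The matrix $\widetilde{\mathcal I}_m$ is finite, so Lemma 1 holds with the same proof. As in (5), $p_ip_j/p\le\sqrt{f_if_j}$, and the right side has integral $\rho_{ij}^m$. This settles the proportions.

A pair $i<j$ contributes to the positions of $\boldsymbol\phi_\ell$ only if $\ell\in\{i,j\}$. The corresponding part of $\mathbf S_i-\mathbf S_j$ is then $\pm\sum_n\mathbf w_\ell(\mathbf x_n)$, whose squared norm is at most $m\sum_n\|\mathbf w_\ell(\mathbf x_n)\|^2$. Factoring the integral and applying the Cauchy–Schwarz inequality gives

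$$\int\sqrt{f_if_j}\,\Big\|\sum_n\mathbf w_\ell(\mathbf x_n)\Big\|^2d\nu
\le m^2\rho_{ij}^{m-1}\int\|\mathbf w_\ell\|^2\sqrt{g_ig_j}\,d\xi
\le m^2\rho^{m-1}K_\ell^{1/2}.$$

Summing over pairs bounds the remaining diagonal entries, and the trace bounds the norm. □
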